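# An approximation scheme with the best possible additive term for generalized cost variable sized bin packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized cost variable sized bin packing, items are packed into bins of several types, where each type has a size and an unrelated cost. Costs are scaled so that a largest bin costs 1. Epstein and Levin gave an APTAS for this problem, and later an AFPTAS. In both schemes the additive term grows as $\varepsilon$ decreases.

We determine the smallest possible additive term. For every $\varepsilon\in(0,\frac12]$ we find a packing of cost at most $(1+\varepsilon)\mathrm{OPT}+1-2\varepsilon$, in deterministic time $2^{O((1/\varepsilon)\log^3(1/\varepsilon))}$ plus a fixed polynomial in the input length. Unless $\mathcal P=\mathcal{NP}$, the term $1-2\varepsilon$ cannot be decreased for any such $\varepsilon$. In particular, we obtain the best possible absolute approximation ratio, $\frac32$. If the bin sizes are bounded below by a constant, we give a scheme whose additive term is the cost of one cheapest bin. If all sizes have a polynomially bounded common denominator, we give a scheme with no additive term.

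## 1 Introduction

Bin packing asks for a partition of a set of items into as few unit bins as possible. In the variable sized version, introduced by Friesen and Langston [8], several bin sizes are offered and the price of a bin equals its size. We study the version in which the prices are arbitrary.

There are $r$ bin types, of sizes $1=b_1>\cdots>b_r>0$, each in unlimited supply. A bin of type $i$ costs $c_i>0$, where $c_1=1$. There are $n$ items, of sizes $1\ge s_1\ge\cdots\ge s_n>0$. All numbers are rational. The items must be assigned to bins so that no bin receives a total size exceeding its own size, and the total cost of the bins is to be minimized. Following [5], we call this problem GENERALIZED COST VARIABLE SIZED BIN PACKING (GCVS). We write OPT for the optimal cost, $|I|$ for the input length, and $s(U)$ for the total size of a set $U$ of items. Logarithms are to base 2.

An asymptotic polynomial time approximation scheme (APTAS) returns, for every fixed $\varepsilon>0$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}+f(\varepsilon)$ in polynomial time. We call $f(\varepsilon)$ its *additive term*. The scheme is an AFPTAS if its running time is also polynomial in $1/\varepsilon$, and it is a PTAS if $f=0$. The additive term determines how large OPT must be before the guarantee is useful. This matters in GCVS, since an optimal solution may consist of many bins and still cost less than 1.

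For classical bin packing, the method of Fernandez de la Vega and Lueker [7] gives the additive term 1, and First Fit Decreasing has absolute ratio $\frac32$ [21]. Karmarkar and Karp [15] gave an AFPTAS, and Hoberg and Rothvoss [10] obtained $\mathrm{OPT}+O(\log\mathrm{OPT})$ bins. Murgolo [16] designed schemes for variable sized bins. Kang and Park [14] obtained the asymptotic ratio $\frac32$ for costs that satisfy a monotonicity condition on the price per unit of size.

The first APTAS for GCVS is due to Epstein and Levin [5]. It guarantees a cost of at most $(1+6\varepsilon)\mathrm{OPT}+8/\varepsilon^{17}$, and the degree of its running time bound exceeds $1/\varepsilon^{16}$. The same authors later gave an AFPTAS [6], whose additive term also depends on $\varepsilon$. Eisenbrand, Kakimura, Rothvoß and Sanità [3] bounded the additive integrality gap of the configuration LP by a polylogarithm of $n$, for a class of problems that includes GCVS.

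Recent lower bounds show that neither of the last two approaches can give an additive term independent of $\varepsilon$. Approximating classical bin packing within any additive constant is NP-hard [17, 2], so no AFPTAS has such a term unless $\mathcal P=\mathcal{NP}$. Ripatti [18] constructed instances with $n$ items, configuration LP value $n/3$, and additive gap $\Omega(\sqrt{\log n/\log\log n})$. Taking $n=\lfloor1/\varepsilon\rfloor$ shows that no guarantee relative to that LP has such a term either.

**Our results.** Let $\gamma_1\ge\gamma_2$ be the costs of the two most expensive bins of an optimal solution, where $\gamma_2=0$ if it has one bin. For every $\varepsilon\in(0,\frac12]$ we compute a solution of cost at most
$$\mathrm{OPT}+\gamma_2+\varepsilon(\mathrm{OPT}-\gamma_1-\gamma_2)\ \le\ (1+\varepsilon)\mathrm{OPT}+1-2\varepsilon$$
in time $2^{O((1/\varepsilon)\log^3(1/\varepsilon))}+\mathrm{poly}(|I|)$ (Theorem 13). Here and below, the degree of $\mathrm{poly}$ is an absolute constant. For every such $\varepsilon$, the term $1-2\varepsilon$ is best possible unless $\mathcal P=\mathcal{NP}$. The case $\varepsilon=\frac12$ is an absolute $\frac32$-approximation. To our knowledge, neither this ratio nor an additive term independent of $\varepsilon$ was known for GCVS.

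We also identify two situations in which less can be paid. First, for $\sigma\in(0,\frac12]$ let $\kappa(\sigma)$ be the least cost of a bin of size at least $\sigma$. We obtain the additive term $\kappa(\sigma)$ in polynomial time for fixed $\varepsilon$ and $\sigma$ (Theorem 14). If $b_r$ is bounded below by a constant, this is the cost of one cheapest bin. Second, if all sizes have a polynomially bounded common denominator, we obtain a PTAS for arbitrary costs (Theorem 15).

**Outline.** Section 2 reduces GCVS to a problem in which some items may stay unpacked, and Section 3 outlines our scheme for that problem. Section 4 shows that the expensive bins of a near optimal solution have a short description. Section 5 rounds fractional packings into the other bins. The scheme is given in Section 6 and analyzed in Section 7. Section 8 contains final remarks.

Several of our tools come from earlier work. The grouping is based on [7, 15]. Combining grouping with enumeration, at the price of one extra bin, appears in [13]. Guessing the contents of a few bins, and preferring the smallest items of a class, are familiar from multiple knapsack [1, 12]. Section 5 adapts to general costs Doron-Arad's description of a bin by its partial loads [2], and uses the rounding arguments of [15, 4, 20]. Our main new step is to use one extra bin, of the second largest size in the solution, to turn the largest bin into a single constraint on total size. The same extra bin then absorbs the errors that cannot be charged to the remaining bins.

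## 2 Some reductions

As in [5, Lemma 1], we delete every type for which a larger type is no more expensive. An optimal solution can be moved to the remaining types without changing the cost of any of its bins. Thus we assume $c_1>\cdots>c_r$, and we let $c_{r+1}=0$. A *prefix* of a set of items is its intersection with $\{1,\ldots,j\}$ for some $j$.

**Lemma 1** *Let $a\ge0$, and let $U$ be a set of items of sizes at most 1 with $s(U)\le a+\frac12$. Then $U$ can be split in polynomial time into a part of size at most 1 and a part of size at most $a$.*

**Proof.** The first part is the longest prefix of $U$ of size at most 1. Suppose that it is not all of $U$. The next item does not fit, and it is no larger than the first item of the prefix. So the prefix has size more than $\frac12$, and the rest has size less than $a$. ■

An instance of the *partial packing problem* consists of items and bin types as above, with no normalization of the costs, and a number $a\ge0$. A solution packs some of the items into one *free* bin of size 1 and any number of *paid* bins. Its *cost* is the total cost of the paid bins. Its *residue* is the total size of the unpacked items.

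Let $R$ be the minimum cost of a solution with residue at most $a$. A solution is *$(\varepsilon,\sigma)$-good* if its cost is at most $(1+\varepsilon)R$ and its residue is at most $a+\sigma$.

**Lemma 2** *With $O(r^2)$ calls to an algorithm that finds $(\varepsilon,\sigma)$-good solutions, and polynomial additional time, we can find a solution of GCVS whose cost is*

*(i) at most $\mathrm{OPT}+\gamma_2+\varepsilon(\mathrm{OPT}-\gamma_1-\gamma_2)$, if $\sigma=\frac12$;*

*(ii) at most $(1+\varepsilon)\mathrm{OPT}+\kappa(\sigma)$, for any $\sigma\in(0,\frac12]$.*

**Proof.** In both parts we return the cheapest of several candidates.

(i) One candidate is the cheapest packing into a single bin, if there is one. This handles an optimal solution with one bin.

For every pair of types $p\le q$ we form another candidate. Put all items larger than $b_q$ into a bin of type $p$, skipping the pair if they do not fit. Let $ab_q$ be the room left in this bin. Delete these items and all types larger than $b_q$, divide all sizes by $b_q$, and compute an $(\varepsilon,\frac12)$-good solution. A bin of type $q$ serves as its free bin. By Lemma 1, the unpacked items fit into a second bin of type $q$ and the room left in the bin of type $p$.

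Let $p,q$ be the types of the two most expensive bins of the optimal solution. All its items larger than $b_q$ lie in the first of these bins. Its other bins therefore form a solution of the partial packing instance with residue at most $a$, so $R\le\mathrm{OPT}-\gamma_1-\gamma_2$. The candidate costs at most $\gamma_1+2\gamma_2+(1+\varepsilon)R$, as required.

(ii) For every type $p$ with $b_p\ge s_1$, delete the larger types, divide all sizes by $b_p$, and compute an $(\varepsilon,\sigma)$-good solution for $a=0$. A bin of type $p$ serves as the free bin. The unpacked items have original total size at most $\sigma b_p\le\sigma$, so they fit into a bin of cost $\kappa(\sigma)$. If $p$ is the type of the largest bin of the optimal solution, then $R\le\mathrm{OPT}-c_p$, and the claim follows. ■

## 3 Outline of the scheme

We guess $R$ up to a factor of 2, and set a cost threshold of about $R/k$, where $k=O(\frac1\varepsilon\log\frac1\varepsilon)$. The free bin and the paid bins above the threshold are the *main* bins. There are at most $2k$ of them.

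An item is *small* if we can afford to lose one such item from every main bin. This holds if it is tiny, so that it can join the residue, or if it fits into a very cheap bin of its own. All other items are *large*.

We first show that the packed large items can be taken from a set whose cardinality depends only on $\varepsilon$ and $\sigma$. We then show that the large items of the main bins can be assumed to form a few runs of consecutive items of this set. Both steps increase the residue slightly, and neither makes a bin overflow. We guess the runs and pack them by dynamic programming.

A linear program selects items for the cheap bins, treating the room in the main bins as one quantity. Rounding its solution costs $O(\log k)$ times the threshold, which is $O(\varepsilon R)$. Finally, the remaining small items are added greedily to the main bins.

## 4 Linear grouping

Until Theorem 13 we assume that $1/\varepsilon$ and $1/\sigma$ are powers of two, each at least 2. Let $A\ge1$ be the absolute constant of Lemma 8 below. Let $k$ be the least power of two such that
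$$A\log(4k+2)\le\varepsilon k. \tag{1}$$
Then $k\ge1/\varepsilon$ and $k=O(\frac1\varepsilon\log\frac1\varepsilon)$.

Fix a solution of the partial packing problem with cost $R$ and residue at most $a$. We call it the *reference solution*, and we modify it three times in this section.

If $R=0$, let $\rho=0$. Otherwise choose $\rho$ with $\rho\le R<2\rho$. The reference solution has at most $n$ paid bins, so we can take $\rho=2^tc_i$ for a type $i$ and an integer $0\le t\le\log n$. Define
$$\theta=\frac\rho k,\qquad \delta=\frac{\sigma}{4k},\qquad \ell=\log\frac1\delta,\qquad N=\frac{8k^2}{\varepsilon\sigma}.$$

A type, or a paid bin, is *cheap* if its cost is at most $\theta$. The free bin and the paid bins that are not cheap are the *main* bins. Fewer than $2k$ paid bins cost more than $\theta$, so there are at most $2k$ main bins. Let $R_c$ be the total cost of the cheap bins.

An item is *small* if its size is at most $\delta$ or it fits into a type of cost at most $\varepsilon\theta$. Otherwise it is *large*. The large items form a prefix, which we denote by $\mathcal L$.

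A bin containing a large item is free or costs more than $\varepsilon\theta$. There are at most $2k/\varepsilon$ such bins, and each holds at most $1/\delta$ large items. Hence at most $N$ large items are packed. These counts also hold if $R=0$, when only the free bin is used.

Let $\mathcal T$ be the set that contains, for each $i=1,\ldots,2k/\varepsilon$, the largest type of cost at most $i\varepsilon\theta$, if there is such a type.

**Lemma 3** *The paid main bins can be replaced by bins that are no smaller, have types in $\mathcal T$, and have total cost at most $(1+\varepsilon)(R-R_c)$.*

**Proof.** A paid main bin has a cost $c$ with $\theta<c<2k\theta$. Use the type corresponding to $i=\lceil c/(\varepsilon\theta)\rceil$. It is no smaller than the original type, and it costs at most $c+\varepsilon\theta\le(1+\varepsilon)c$. ■

Next, divide $(0,1]$ into $4N/\sigma$ half-open intervals of equal length. For each interval, consider the large items whose sizes lie in it, and keep the last $N$ of them (all of them, if there are fewer). Let $K$ be the set of items kept. Then $|K|\le4N^2/\sigma$.

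**Lemma 4** *By increasing the residue by at most $\sigma/4$, and using the same bins, we can ensure that every packed large item belongs to $K$.*

**Proof.** Suppose that $m$ large items of some interval are packed, so $m\le N$. Replace them, in order, by the last $m$ large items of that interval. Each item is replaced by one that is no larger, so the bins remain feasible. Each replacement reduces the packed size by at most $\sigma/(4N)$, and there are at most $N$ replacements altogether. ■

For $h=0,\ldots,\ell-1$, let $K_h$ be the list of the items of $K$ with sizes in $(2^{-h-1},2^{-h}]$, in increasing order of index. Large items have size more than $2^{-\ell}$, so these lists partition $K$. Let
$$g_h=\left\lceil\frac{\sigma2^h}{8\ell}\right\rceil .$$
A *block* is a set of $g_h$ consecutive items of a list $K_h$. Its first item, which is a largest one, is its *leader*.

**Lemma 5** *By increasing the residue by at most another $\sigma/4$, and using the same bins, we can ensure the following. The large items in the main bins form a disjoint union of at most $32k\ell/\sigma$ blocks, and the main bins remain feasible if every item of these blocks is enlarged to the size of its leader.*

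**Proof.** We treat each list $K_h$ separately, and write $g=g_h$. Let $e_1,\ldots,e_m$ be the items of $K_h$ that lie in main bins, in list order. Let $q$ be the number of integers $i\ge1$ with $ig+g-1\le m$. For $i=1,\ldots,q$, let
$$G_i=\{e_{ig},\ldots,e_{ig+g-1}\},$$
and let $H_i$ be the block with leader $e_{ig}$. Both sets lie in the segment of $K_h$ from $e_{ig}$ to $e_{ig+g-1}$. These segments are disjoint, and the items of the $i$-th segment that lie in main bins are exactly those of $G_i$.

Remove $e_1,\ldots,e_m$ from the main bins. For each $i$, put the items of $H_i$ into the places of $e_{(i-1)g+1},\ldots,e_{ig}$. Each of these places is large enough for the leader of $H_i$.

Every item of $H_i\setminus G_i$ was previously in a cheap bin or unpacked. The set $G_i\setminus H_i$ has the same cardinality, and its items come after all of $H_i$ in the list, so they are no larger. Pair the two sets arbitrarily. Give each item of $G_i\setminus H_i$ the former role of its partner, that is, its place in a cheap bin or among the unpacked items. The cheap bins remain feasible, and this exchange does not increase the residue.

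The items $e_j$ that belong to no $G_i$ become unpacked. By the definition of $q$ we have $m\le(q+2)g-2$, so there are $m-qg\le2(g-1)$ of them. Their total size is at most $2(g-1)2^{-h}\le\sigma/(4\ell)$. Summing over the $\ell$ lists gives $\sigma/4$.

Finally, every $e_j$ is larger than $2^{-h-1}$, so
$$q\le\frac mg\le\frac{8\ell}\sigma\,m2^{-h}\le\frac{16\ell}\sigma\,s(\{e_1,\ldots,e_m\}).$$
The main bins have total size at most $2k$. Hence there are at most $32k\ell/\sigma$ blocks in all. ■

## 5 Rounding fractional packings

The lemmas of this section do not depend on the parameters chosen above. The first is the iterated rounding argument of [15], stated for three orders as in [4].

**Lemma 6** *Consider a finite set with three linear orders and nonnegative rational weights of total at most $W$. In polynomial time we can find nonnegative integer weights such that the weight of every initial segment of each order changes by $O(\log(W+2))$.*

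**Proof.** Let $f$ be the vector of fractional parts of the current weights, and let $\varphi$ be its sum. While $\varphi>12$, perform the following round.

Cut each order into consecutive groups of $f$-weight in $[6,7)$, except that the last group may be lighter. There are at most $3(\varphi/6+1)\le3\varphi/4$ groups. Keep the integer parts, and replace $f$ by a basic nonnegative solution of the equations that preserve the $f$-weight of every group.

This solution has at most $3\varphi/4$ nonzero entries, so the new fractional parts sum to at most $3\varphi/4$. An initial segment splits at most one group of its order, so its weight changes by less than 7.

After $O(\log(W+2))$ rounds we have $\varphi\le12$, and we round all weights down. Each round multiplies the common denominator by at most the absolute value of a determinant of a 0/1 matrix, so the numbers have polynomial length. ■

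A *configuration* $C$ is a bin type together with a set of items that fits into it. We write $c(C)$ for the cost of the type. A *fractional packing* $x$ is an explicit list of configurations with positive rational weights $x_C$, such that $y_j:=\sum_{C\ni j}x_C\le1$ for every item $j$. We write $c(x)=\sum_Cc(C)x_C$ and $y(P)=\sum_{j\in P}y_j$.

**Lemma 7** *Let $x$ be a fractional packing of total weight $M>0$, whose largest type has size $b$ and cost $c$. Let $Y$ be a set of items of sizes at most $b$, such that $|Y\cap P|\le y(P)+1$ for every prefix $P$. Then $Y$ can be packed in polynomial time at cost $c(x)+O(c\log(M+2))$.*

**Proof.** For $t\in(0,b]$, let $M(t)$ be the total weight of the configurations whose bin size is at least $t$. Open $\lceil M\rceil$ *initial* bins so that, for every $t$, exactly $\lceil M(t)\rceil$ of them have size at least $t$. Their cost is
$$\sum_{i:\,b_i\le b}(c_i-c_{i+1})\lceil M(b_i)\rceil\le c(x)+c .$$
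Their total size $V$ is at least $\int_0^bM(t)\,dt\ge\sum_jy_js_j$. Therefore
$$s(Y)=\int_0^b|\{j\in Y:s_j\ge t\}|\,dt\le\sum_jy_js_j+b\le V+b. \tag{2}$$

Call an item *long* if its size exceeds $b/(M+2)$. Lay out the long items of each configuration $C$ consecutively, starting at 0. Each occurrence of an item becomes an interval $(u,v]$ of weight $x_C$. The total weight of the intervals is at most $M(M+2)$, and those containing a point $t$ weigh at most $M(t)$.

Order the intervals by left endpoint, by right endpoint, and by item index, and apply Lemma 6. This gives a multiset of *chosen* intervals. Let the integer $\Delta\ge2$, with $\Delta=O(\log(M+2))$, bound the changes in that lemma.

The intervals containing $t$ are those with $u<t$, less those with $v<t$. So at most $M(t)+2\Delta$ chosen intervals contain $t$. Open $2\Delta$ *additional* bins of size $b$.

We assign the chosen intervals to bins in non-increasing order of right endpoints. When $(u,v]$ is reached, every earlier interval that meets it contains $v$. There are fewer than $\lceil M(v)\rceil+2\Delta$ such intervals, and that many bins have size at least $v$. We can thus assign $(u,v]$ to a bin of size at least $v$ in which it meets no other interval. In the end, the lengths of the intervals in each bin sum to at most its size.

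Let $j$ be the $i$-th long item of $Y$. Then $y(\{1,\ldots,j\})\ge i-1$, and all items of this prefix are long. Hence at least $i-1-\Delta$ chosen intervals have length at least $s_j$. If $i>\Delta+1$, put $j$ in the place of the $(i-1-\Delta)$-th longest chosen interval. Otherwise give $j$ its own bin of size $b$.

Add the other items of $Y$ greedily to the open bins. Suppose that one of them fits nowhere. Then every bin has less than $b/(M+2)$ room. The initial bins hold more than $V-b$, and each of the at least four additional bins holds more than $b/2$. This contradicts (2).

The total cost is at most $c(x)+(3\Delta+2)c$. ■

To replace the number of bins by their cost in this bound, we distribute the items among cost classes, in the spirit of [20].

**Lemma 8** *There is an absolute constant $A\ge1$ with the following property. Let $x$ be a fractional packing whose types cost at most $\theta$, where $\theta>0$. In polynomial time we can pack a set $Y$ of items at cost at most $c(x)+A\theta\log(c(x)/\theta+2)$, such that*
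$$s(Y\cap P)\ge\sum_{j\in P}y_js_j\qquad\text{for every prefix }P.$$

**Proof.** For an integer $t\ge0$, let $x^t$ be the part of $x$ whose types have costs in $(2^{-t-1}\theta,2^{-t}\theta]$. We consider only the nonempty parts. Let $y^t_j$ be the weight of the configurations of $x^t$ that contain $j$.

Consider two families of sets of pairs $(j,t)$.

* The first consists of all single pairs, the set of all pairs of each item, and the set of all pairs whose item lies in $P$, for each prefix $P$.
* The second consists of the sets $P\times\{t\}$, for each prefix $P$ and each $t$.

Both families are laminar. The incidence matrix of a union of two laminar families is totally unimodular [19]. So we can round the numbers $y^t_j$ to integers in polynomial time, in such a way that the sum over each of these sets becomes its floor or its ceiling.

Let $Y_t$ consist of the items $j$ for which $y^t_j$ is rounded to 1. These sets are disjoint, since $y_j\le1$. Every item of $Y_t$ occurs in $x^t$, and $|Y_t\cap P|\le y^t(P)+1$ for every prefix $P$. We pack $Y_t$ by Lemma 7. The total weight of $x^t$ is at most $2^{t+1}c(x)/\theta$, so the total cost exceeds $c(x)$ by at most
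$$\sum_{t\ge0}O\!\left(2^{-t}\theta\log\Big(\frac{2^{t+1}c(x)}\theta+2\Big)\right)=O\!\left(\theta\log\Big(\frac{c(x)}\theta+2\Big)\right).$$

Let $j^*$ be the first item outside $\bigcup_tY_t$ with $y_{j^*}>0$, if there is one. Pack it alone, at cost at most $\theta$. Let $Y$ be the set of all packed items.

If a prefix $P$ contains $j^*$, then $|Y\cap P|\ge\lfloor y(P)\rfloor+1$. Otherwise $Y$ contains every item of $P$ with $y_j>0$. In both cases $|Y\cap P|\ge y(P)$. Applying this to the prefixes $\{j\in P:s_j\ge u\}$ and integrating over $u>0$ gives the inequality for sizes. ■

## 6 The main scheme

We first describe a *completion procedure*. It receives $\rho$ and $\delta$, which determine the cheap types and the small items. It also receives a number $a'\ge0$, a collection of main bins, and a packing of a set $X\subseteq\mathcal L$ into these bins.

Let $S'$ be the set of items outside $X$. Let $F$ be the total room in the main bins, that is, their total size less $s(X)$. Define
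$$V_1=s(S'\cap\mathcal L)-a',\qquad V_2=s(S')-a'-F.$$
The following linear program has a variable $x_C\ge0$ for each configuration $C$ that has a cheap type and items from $S'$.
$$\begin{aligned}\min\ \sum_Cc(C)x_C\quad\text{subject to}\quad&\sum_{C\ni j}x_C\le1\qquad(j\in S'),\\&\sum_Cs(C\cap\mathcal L)\,x_C\ge V_1,\\&\sum_Cs(C)\,x_C\ge V_2.\end{aligned} \tag{3}$$
We solve it by the approximate separation method of [15].

**Lemma 9** *Given $Z>0$, in time polynomial in the input length and $1/\varepsilon$ we can either find a solution of (3) of cost at most $Z$, or report failure. Failure does not occur if (3) has a solution of cost less than $Z/(1+\varepsilon)$.*

**Proof.** The dual has variables $\lambda_1,\lambda_2,\pi_j\ge0$, and it maximizes $\lambda_1V_1+\lambda_2V_2-\sum_j\pi_j$. Its constraints are $\sum_{j\in C}p_j\le c(C)$, where $p_j=(\lambda_1+\lambda_2)s_j-\pi_j$ for a large item and $p_j=\lambda_2s_j-\pi_j$ for a small item.

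Add the constraint that the objective is at least $Z$, and run the ellipsoid method [9]. At a query point, first check this constraint and nonnegativity. Then, for each cheap type, apply the knapsack FPTAS [11] to the items with positive profit $p_j$. In time polynomial in the input length and $1/\varepsilon$, it returns a configuration whose profit is at least $1/(1+\varepsilon)$ times the maximum. If a returned configuration violates its constraint, use that constraint as the cut.

If no cut is found, report failure. In this case the query point, divided by $1+\varepsilon$, is a dual solution of value at least $Z/(1+\varepsilon)$. So (3) has no solution of smaller cost.

Otherwise the method ends with polynomially many constraints that have no common solution. Restrict (3) to the configurations that appear among them. The dual of the restricted program is feasible, since it admits zero, and its optimum is less than $Z$. We solve the restricted program and obtain a solution of cost less than $Z$. ■

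The completion procedure has three steps.

1. If $\rho=0$, let $Y=\emptyset$. Otherwise apply Lemma 9 with $Z=\varepsilon\rho,2\varepsilon\rho,\ldots,4\rho$, in this order, and let $x$ be the first solution found. Stop if there is none. Apply Lemma 8 to $x$ and the items of $S'$, which packs a set $Y\subseteq S'$.

2. Go through the main bins. Add small items of $S'\setminus Y$ to the current bin until it overflows or no such items remain. If it overflows, set aside the last item added, call it an *overflow item*, and move to the next bin. An overflow item is not tried again.

3. Give every overflow item of size more than $\delta$ its own bin of cost at most $\varepsilon\theta$. Such a bin exists because the item is small. All remaining items stay unpacked.

The scheme for the partial packing problem tries every combination of the following guesses.

* A value $\rho$, which is 0 or $2^tc_i$ with $0\le t\le\log n$. It determines $\mathcal L$, $\mathcal T$ and $K$.
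* A list of fewer than $2k$ bins with types in $\mathcal T$. Together with the free bin, these are the main bins.
* A family of at most $32k\ell/\sigma$ disjoint blocks. Their union is $X$.

For each combination, we enlarge every item of $X$ to the size of its leader, and search for a packing of $X$ into the main bins by dynamic programming. A state records how many items of each block have been packed into the first $i$ main bins. A transition adds a vector of counts that fits into the next bin.

If a packing is found, we restore the true sizes and run the completion procedure with $\delta=\sigma/(4k)$ and $a'=a+\sigma/2$. Among all resulting solutions with residue at most $a+\sigma$, the scheme returns a cheapest one.

**Corollary 10** *The scheme runs in time $2^{O(\frac1{\varepsilon\sigma}\log^3\frac1{\varepsilon\sigma})}\cdot\mathrm{poly}(|I|)$.*

**Proof.** The numbers $|\mathcal T|$, $|K|$ and $g_h$ are all at most $2^{O(\ell)}$, and a block is determined by its leader. So for each $\rho$ there are $2^{O(k\ell^2/\sigma)}$ guesses. The same bound holds for the numbers of states and transitions of the dynamic program. All other steps take time polynomial in $|I|$, $1/\varepsilon$ and $1/\sigma$. Finally, $k=O(\frac1\varepsilon\log\frac1\varepsilon)$ and $\ell=O(\log\frac1{\varepsilon\sigma})$. ■

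## 7 Analysis

We begin with the completion procedure. It needs the correct set $X$, but the given distribution of $X$ among the main bins may be any feasible one.

**Lemma 11** *Suppose that the completion procedure receives at most $2k$ main bins. Suppose also that some packing into these bins, and into cheap bins of total cost $R_c\le2\rho$, has residue at most $a'$ and has $X$ as the set of large items in the main bins. Then the procedure opens bins of total cost at most $(1+\varepsilon)R_c+4\varepsilon\rho$, and leaves a residue of at most $a'+2k\delta$.*

**Proof.** In the assumed packing, every large item of $S'$ outside the cheap bins is unpacked. The small items in the main bins have total size at most $F$. Hence the cheap bins form a solution of (3) of cost at most $R_c$.

Suppose that $\rho>0$. Since $(1+\varepsilon)R_c\le3\rho$, the values of $Z$ in Step 1 include the least multiple of $\varepsilon\rho$ that exceeds $(1+\varepsilon)R_c$. By Lemma 9, Step 1 finds $x$ with
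$$c(x)\le(1+\varepsilon)R_c+\varepsilon\rho\le4\rho=4k\theta.$$
By Lemma 8 and (1), packing $Y$ costs at most $c(x)+A\theta\log(4k+2)\le c(x)+\varepsilon\rho$.

Both $S'\cap\mathcal L$ and $S'$ are prefixes of $S'$. Lemma 8 therefore gives $s(Y\cap\mathcal L)\ge V_1$ and $s(Y)\ge V_2$. That is,
$$s((S'\setminus Y)\cap\mathcal L)\le a',\qquad s(S'\setminus Y)\le a'+F. \tag{4}$$
If $\rho=0$, there are no cheap types. Then $V_1,V_2\le0$, and (4) holds with $Y=\emptyset$.

Consider the items of $S'\setminus Y$ that Step 2 neither packs nor sets aside. If none of them is small, their total size is at most $a'$ by the first inequality of (4). Otherwise every main bin overflowed, so Step 2 took items of total size at least $F$. The second inequality of (4) then gives the same bound.

There are at most $2k$ overflow items. Those left unpacked add at most $2k\delta$ to the residue. The others cost at most $2k\varepsilon\theta=2\varepsilon\rho$ in total. ■

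**Lemma 12** *The scheme returns a $(5\varepsilon,\sigma)$-good solution.*

**Proof.** Apply Lemmas 3, 4 and 5 to the reference solution. The result has residue at most $a+\sigma/2=a'$. One combination of guesses gives its value $\rho$, its main bins and its blocks. For this combination the dynamic program succeeds by Lemma 5, and the assumptions of Lemma 11 hold.

The residue obtained is at most $a'+2k\delta=a+\sigma$. The cost is at most
$$(1+\varepsilon)(R-R_c)+(1+\varepsilon)R_c+4\varepsilon\rho\le(1+5\varepsilon)R. \qquad ■$$

We can now prove our main result.

**Theorem 13** *For every $\varepsilon\in(0,\frac12]$ there is a deterministic algorithm for GCVS, with running time $2^{O((1/\varepsilon)\log^3(1/\varepsilon))}+\mathrm{poly}(|I|)$, that returns a solution of cost at most*
$$\mathrm{OPT}+\gamma_2+\varepsilon(\mathrm{OPT}-\gamma_1-\gamma_2)\ \le\ (1+\varepsilon)\mathrm{OPT}+1-2\varepsilon.$$
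*In particular, GCVS has a polynomial time algorithm with absolute approximation ratio $\frac32$.*

**Proof.** Run the scheme with $\sigma=\frac12$ and with the power of two in $(\varepsilon/10,\varepsilon/5]$ in place of $\varepsilon$. By Lemma 12 it returns $(\varepsilon,\frac12)$-good solutions, so Lemma 2(i) gives the first bound. Since $\gamma_2\le\gamma_1\le1$,
$$\gamma_2-\varepsilon\gamma_1-\varepsilon\gamma_2\le(1-2\varepsilon)\gamma_2\le1-2\varepsilon,$$
which gives the second. The running time follows from Corollary 10 and the inequality $uv\le u^2+v^2$. The last claim is the case $\varepsilon=\frac12$. ■

**Theorem 14** *For all $\varepsilon,\sigma\in(0,\frac12]$, a solution of GCVS of cost at most $(1+\varepsilon)\mathrm{OPT}+\kappa(\sigma)$ can be found in deterministic time $2^{O(\frac1{\varepsilon\sigma}\log^3\frac1{\varepsilon\sigma})}+\mathrm{poly}(|I|)$. In particular, if $b_r$ is bounded below by a positive constant, GCVS has an APTAS whose additive term is $\min_ic_i$.*

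**Proof.** Decrease $\varepsilon$ as in the previous proof, and round $\sigma$ down to a power of two. The scheme then returns solutions that are $(\varepsilon,\sigma)$-good for the original parameters, and Lemma 2(ii) applies. For the last claim take a constant $\sigma\le b_r$, so that every type has size at least $\sigma$. ■

**Theorem 15** *Suppose that all item sizes and bin sizes are multiples of $1/D$ for a positive integer $D$, while the costs are arbitrary. For every $\varepsilon\in(0,\frac12]$, a solution of GCVS of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic time $(D+1)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\cdot\mathrm{poly}(|I|)$.*

**Proof.** As before, it suffices to obtain the ratio $1+5\varepsilon$ when $1/\varepsilon$ is a power of two. We work directly with an optimal solution of GCVS, without a free bin. Guess $\rho$ with $\rho\le\mathrm{OPT}<2\rho$ as in Section 4. Let $\theta=\rho/k$ and $\delta=0$.

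Fewer than $2k/\varepsilon$ bins of the optimal solution cost more than $\varepsilon\theta$, and they contain all large items. Guess the type of each of these bins and the total size of the large items in it. Since $r\le D$, there are $(D+1)^{O(k/\varepsilon)}$ possibilities.

A dynamic program over the large items, whose state is the vector of loads of these bins, finds an assignment of all large items with exactly the guessed loads. It has $(D+1)^{O(k/\varepsilon)}$ states per item. Substituting this assignment into the optimal solution preserves all loads, so the result is again optimal.

Let the main bins be the guessed bins that cost more than $\theta$. There are fewer than $2k$ of them. Let $X$ be the set of large items assigned to them. Discard the rest of the assignment, and run the completion procedure with $a'=0$.

Let $R_c$ be the cost of the cheap bins of the optimal solution. By Lemma 11, all items are packed, at total cost at most
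$$(\mathrm{OPT}-R_c)+(1+\varepsilon)R_c+4\varepsilon\rho\le(1+5\varepsilon)\mathrm{OPT}.$$
We return the cheapest complete packing over all guesses. ■

Finally, known hardness results for classical bin packing show the limits of Theorem 13.

**Proposition 16** *Unless $\mathcal P=\mathcal{NP}$, the following hold even for $r=1$.*

*(i) For every $\varepsilon\in(0,\frac12]$ and $\beta<1-2\varepsilon$, no polynomial time algorithm guarantees cost at most $(1+\varepsilon)\mathrm{OPT}+\beta$.*

*(ii) No AFPTAS has an additive term bounded by a constant.*

**Proof.** (i) It is NP-hard to decide whether items of total size 2 fit into two unit bins, since this is the PARTITION problem. If they do, the algorithm uses at most $2+2\varepsilon+\beta<3$ bins, so it decides the question.

(ii) By [17], for every fixed integer $d\ge0$ it is NP-hard to distinguish instances that fit into $B$ bins from instances that need more than $B+d$ bins. An AFPTAS with additive term at most $\beta\ge0$, run with $\varepsilon=1/(n+1)$, uses at most $\mathrm{OPT}+\beta+1$ bins in polynomial time. It would make this distinction for $d=\lceil\beta\rceil+1$. ■

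## 8 Concluding remarks

Assuming $\mathcal P\ne\mathcal{NP}$, Theorem 13 and Proposition 16 determine all achievable guarantees of the form $\alpha\cdot\mathrm{OPT}+\beta$ for GCVS, where $\alpha>1$ and $\beta\ge0$ are constants. Such a guarantee is achievable in polynomial time exactly when $2\alpha+\beta\ge3$. This is the same region as for classical bin packing, so arbitrary bin sizes and costs do not reduce it.

Our results do not improve the additive error $O(\log\mathrm{OPT})$ known for classical bin packing when $\alpha=1$ [10]. Two questions about running time also remain. One is whether the logarithmic factors in the exponent of Theorem 13 can be removed. The other is whether the exponent in Theorem 15 can be made nearly linear in $1/\varepsilon$.
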